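# A Fixed-Size Attention Network Builds Near-Optimal Asymmetric Tours at Every Large Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructive neural solvers apply one set of weights to instances of very different sizes, yet it has not been known whether any finite network can keep a small optimality gap as the size grows without bound. We settle this question for the standard random benchmark of the asymmetric traveling salesman problem (ATSP). For every $\varepsilon>0$, there is a single GECO network whose greedy tour costs at most $1+\varepsilon$ times the optimum, with probability tending to one as the number of cities grows. The network has the default widths, and among its dimensions only the depth depends on $\varepsilon$. It uses no node identifiers, randomness or search, and it forgets the route it has travelled. The proof introduces an assignment relaxation with two temperatures. We show that, in the worst case over bounded-degree graphs, this relaxation can be rounded almost without loss by solving it afresh after every decision. We then show that the input normalizer and the logarithmic attention scaling of GECO together supply the scale at which attention can solve it.

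## 1 Introduction

A heavy-decoder solver builds a tour by encoding the remaining cities, selecting one, and repeating (Drakulic et al., 2023; 2025). GECO (Anonymous, 2027) is an economical solver of this kind. It keeps only a few numbers per pair of cities and dispenses with random identifiers. Trained on 100 cities, it has an ATSP gap of 0.31% at that size and 0.87% at 1000 cities. For comparison, nearest neighbor has a gap of 36% at 100 cities (Kwon et al., 2021). Experiments cannot tell whether such a slowly rising curve must eventually become large. We therefore ask: *can one finite constructive network stay near-optimal on arbitrarily large instances?*

There are three obstacles. The first is *consistency*. The network cannot store a plan, and successive decisions taken from different near-optimal plans need not form a good solution. The second is *connectivity*. An assignment is not a tour, and a constructive solver cannot patch its output afterwards. The third is *scale*. The useful arcs are a vanishing fraction of all pairs, and their normalized costs tend to zero. Moreover, the solver chooses its own subproblems, so they cannot be treated as fresh random instances.

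We overcome these obstacles and answer the question positively (Theorem 1). For consistency, we regularize the assignment problem with a very low temperature on edges and a much higher one on unmatched mass. An integrality argument shows that its value almost satisfies the Bellman equation along its own decisions (Theorem 2). For connectivity, we show that a move almost never creates a dead end ahead of the solver. For scale, we use a special feature of GECO. Typical distances in the benchmark are $\log n$ times the length of a useful arc. The normalizer divides by this factor and the $\log N$ attention scaling restores it, so fixed weights see useful arcs at unit scale for every $n$.

## 2 Related Work

**Guarantees for Neural Solvers.** Sato et al. (2019; 2021) obtain approximation ratios for graph networks on bounded-degree covering and matching problems, using port numbers or random features. Qian et al. (2026) give guarantees for uniform facility location. Le & Weber (2026) study the transfer of optimal values between bounded-degree graphs of different sizes. Closest to our construction, Daneshmand (2024) shows that a transformer with fixed parameters approximates entropic optimal transport for any number of points. Yi et al. (2026) use Sinkhorn-normalized attention for asymmetric routing empirically. To our knowledge, no earlier work gives a size-independent network with a $1+\varepsilon$ guarantee for a traveling salesman problem.

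**Assignments and Random Tours.** Karp (1979) patches an optimal assignment into a near-optimal tour when the costs are independent. Salez & Shah (2009) show that a bounded number of belief propagation rounds nearly solves the random assignment problem. Both compute one global solution and keep it. Bringmann et al. (2015) prove constant ratios for simple heuristics in undirected random shortest path metrics. Entropic relaxations with soft marginals are standard (Cuturi, 2013; Chizat et al., 2018), and Jambulapati et al. (2022) use regularization to maintain matchings under deletions. Our additions are the separation of the two temperatures, the resulting Bellman inequality, and the analysis of the tours that this produces.

## 3 Methodology

Sec. 3.1 fixes the model, Sec. 3.2 defines the relaxation, and Sec. 3.3 gives the rule that the network will follow.

### 3.1 Instances and Networks

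**Instances.** Give each arc $(a,b)$ between $n$ cities an independent weight $X_{ab}$, uniform on $[0,n]$. The cost $d(a,b)$ is the shortest directed path length, with $d(a,a)=0$. This is the "tmat" benchmark of Kwon et al. (2021), with continuous weights and a convenient unit of length.

Let OPT be the optimal tour cost. Let $\mathrm{AP}\le\mathrm{OPT}$ be the least cost of a permutation without fixed points. "With high probability" (w.h.p.) refers to $n\to\infty$.

**Networks.** The tour starts and ends at a fixed city $o$. A state consists of the current city $v$ and the unvisited set $U$. Its tokens are $I=U\cup\{v,o\}$, and $N=|I|$. The node feature is a one-hot type: current, destination or unvisited. The feature of the pair $(a,b)$ is $(c_{ab},c_{ba})$, where $c_{ab}=d(a,b)/s$ and $s$ is the root mean square of $d$ on $I\times I$.

We use the layer equations of Anonymous (2027). The vector $\bar S_{ab}$ has one entry per head, equal to a query–key product plus a linear function of the pair feature. The attention logits are
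$$
\alpha_2\log N\,\Big(\tilde S_{ab}-\alpha_1\max_{a'}\tilde S_{a'b}\Big),\qquad \tilde S_{ab}=\bar S_{ab}+W_2\,\mathrm{SiLU}(W_1\bar S_{ab}),
$$
with head-wise parameters $\alpha_1\in(0,1)$ and $\alpha_2$. Each attention or feed-forward branch with output $Y$ updates the embedding by $h\leftarrow h+\alpha\,\mathrm{RMSNorm}(Y)$.

The source leaves the adapters and the feed-forward activation unspecified. We take linear input adapters and ReLU feed-forward blocks of any fixed width at least two. The score of a candidate $u$ is linear in its final embedding and the feature of $(v,u)$. Decoding is greedy with arbitrary tie-breaking, and the first move may be arbitrary.

### 3.2 Two-Temperature Assignment

All parameters are functions of one sufficiently large integer $m$, and none depends on $n$:
$$
r=m^3,\quad R=m^4,\quad \gamma=e^{-m^5},\quad \lambda=m^{11},
$$
$$
\tau=\lambda^{-4},\quad \xi=e^{-\lambda^2},\quad \mu=e^{-(\lambda+1)/\tau},\quad \kappa=e^{-\lambda^6},\quad \rho=\kappa^{-3}.
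$$
For large $m$, $\kappa$ is smaller than any fixed power of $\mu$.

Let $G$ be a bipartite graph of *rows* and *columns*, with degrees at most $\kappa^{-5}$ and edge rewards $w_{ab}\le\lambda$. For vertex prices $p$, define
$$
y_z=e^{-p_z/\tau},\qquad x_{ab}=e^{(w_{ab}-p_a-p_b)/\kappa},\qquad D_G(p)=\sum_z(p_z+\tau y_z)+\kappa\sum_{ab}x_{ab}.
$$
We set $x_{ab}=0$ on non-edges. The function $D_G$ is strictly convex and coercive. Let $F(G)$ be its minimum. Unless stated otherwise, $p,x,y$ are evaluated at the minimizer, where
$$
y_z+\sum_{ab\ni z}x_{ab}=1\qquad\text{for every vertex }z. \tag{1}
$$
Thus $x$ is a fractional matching, and $y_z$ is the *slack* of $z$. We write $\nu(G)$ for the maximum reward of a matching.

### 3.3 A Memoryless Construction Rule

**Regular cities.** The following notions appear only in the analysis. Let $\mathcal B(a,j)$ be the ball of radius $j$ when arcs may be traversed in either direction. A city $a$ is *tame* if $|\mathcal B(a,j)|\le\kappa^{-4}e^{5j}$ for all integers $j\ge1$. It is *typical* if $d(a,o)$ and $d(o,a)$ are within $(\log n)^{1/3}$ of $\log n$. It is *regular* if:

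1. every city of $\mathcal B(a,\rho)$ is tame and typical;
2. the arcs of weight at most $\lambda+1$ inside $\mathcal B(a,\rho)$ form a forest when directions are ignored;
3. $|\mathcal B(a,\lambda+1)|\le e^{5\lambda}$, and no arc of weight below $\lambda^{-2}$ enters $a$.

In particular, $o$ is neither typical nor regular.

**State graphs.** For a tour $v_0=o,v_1,\dots,v_{n-1}$, put $U_t=\{v_{t+1},\dots,v_{n-1}\}$. The graph $G_t$ has rows $U_t\cup\{v_t\}$ and columns $U_t$. Row $a$ and column $b$ are joined, with reward $\lambda-d(a,b)$, if they are distinct tame cities with $d(a,b)\le\lambda+1$. Step $t$, for $0\le t\le n-2$, deletes row $v_t$ and column $v_{t+1}$. Let $\ell_t=\min_{u\in U_t}d(v_t,u)$.

A row with large slack is a dead end. In $G_t$, a column $u$ is *clear* if $y_a<1/2$ for all rows $a$ with $d(u,a)\le R$. It is *very clear* if $y_a\le1/4$ for all rows $a$ with $d(u,a)\le R+1$.

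**Admissible tours.** Step $t$ is *good* if $v_t$ is regular and $|U_t|\ge n/\lambda^2$, and *bad* otherwise. A tour is *admissible* if it meets two requirements. First, every step with $t\ge1$ and $|U_t|\ge\sqrt n$ has length at most $\max(\ell_t,30\lambda)$. Second, every good step, from $v=v_t$ to $u=v_{t+1}$, is of one of three kinds:

- **Follow:** $x_{vu}\ge\xi$.
- **Escape:** $y_v\ge3/4$, $u$ is clear, and $d(v,u)\le r+1$.
- **Fallback:** $y_v\ge3/4$, no very clear column $u'$ has $d(v,u')\le r$, and $d(v,u)=\ell_t$.

If several kinds apply to a good step, we assign it the first.

## 4 Results

### 4.1 Main Results

**Theorem 1** (One network for all large sizes). *For every $\varepsilon>0$ there is a GECO network with embedding dimension 128, eight heads and four mixer units, whose depth and weights depend only on $\varepsilon$, such that w.h.p. its greedy tour costs at most*
$$(1+\varepsilon)\,\mathrm{AP}\le(1+\varepsilon)\,\mathrm{OPT}.$$

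*Proof.* W.h.p., every admissible tour costs at most $(1+O(\log^2m/m))\,\mathrm{AP}$, with an absolute implied constant (Prop. C.3). W.h.p., the network of Prop. D.3 produces an admissible tour. Take $m$ large. □

The consistency part of the argument needs no randomness.

**Theorem 2** (Rounding without memory). *Let $G$ be any bipartite graph with degrees at most $e^\lambda$ and rewards in $[0,\lambda]$. Present its rows in any order, possibly adaptive. Each presented row $v$ takes a column $u$ with $x_{vu}\ge\xi$, or stays unmatched if $y_v\ge\xi$, where $x,y$ refer to the remaining graph. The row and its column are then deleted. The total reward is at least*
$$\nu(G)-15\,|V(G)|/\lambda^2.$$
*A valid choice can always be found by $O(\kappa^{-2})$ rounds of anonymous message passing on the remaining graph.*

The proof is in Appendix A.

### 4.2 Ablation Analysis

The network of Theorem 1 separates cities by constant margins. Removing either scaling component destroys such margins for almost all cities.

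**Proposition 3** (Collapse). *Fix $\delta>0$ and any network whose RMSNorm has a positive stabilizing constant. Either drop the factor $\log N$, or drop the normalizer and use the costs $d/n$. Then w.h.p., in every state with $N\ge\delta n$, all but $o(n)$ final embeddings are within $o(1)$ of one another.*

*Proof.* Embeddings are bounded independently of $n$. In the first case, (R1) of Appendix B shows that the pair features are bounded. It also gives a set $P$ of $N-o(n)$ unvisited cities $a$ for which the mean over $b$ of $|c_{ab}-1|+|c_{ba}-1|$ is $o(1)$.

Suppose the embeddings on $P$ agree up to $o(1)$, as they do initially. The query-axis maximum is common to all queries, so the logits of two queries in $P$ differ by $o(1)$ on average. The logits are bounded, so their attention rows differ by $o(1)$ in $\ell_1$. The next embeddings therefore agree up to $o(1)$. This also holds with the edge values of the warm-up layer.

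In the second case, all pair features are $O(\log n/n)$. If the embeddings of $U$ have diameter $\eta$, the next layer leaves diameter $O(\log n)(\eta+\log n/n)$. The depth is fixed, so the final diameter is $o(1)$. □

This is a statement about margins. It does not exclude an exact argmax that exploits vanishing differences.

### 4.3 Efficiency Analysis

The construction uses four heads, two mixer units and fewer than 32 embedding coordinates, for every $\varepsilon$. Wide pairwise representations are therefore unnecessary for near-optimality on this benchmark. The warm-up edge values are also unnecessary, because the marked destination already lets attention extract edge information. The cost is in depth: we use $\exp(\mathrm{poly}(1/\varepsilon))$ active attention layers, together with further layers for pointwise arithmetic.

## 5 Conclusion

A narrow constructive network with fixed weights can be within any prescribed factor of optimal on all sufficiently large random ATSP instances, with high probability. Neither forgetting the route nor giving up identifiers imposes a positive lower limit on the gap. The theorem concerns the existence of weights in real arithmetic. It does not show that training finds them, and its depth and size threshold are far beyond practical values. Whether depth polynomial in $1/\varepsilon$ suffices remains open.

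## A Analysis of the Two-Temperature Assignment

**Proposition A.1** (Basic bounds). *We have $0\le p_z\le\lambda+1$ and $y_z\ge\mu$. Moreover, $F(G)\ge\nu(G)$ and $F(G)\le F(G-z)+\lambda+3\tau$ for every vertex $z$. If $G$ has no edges, then $F(G)=\tau|V(G)|$.*

*Proof.* By (1), $y_z\le1$, so $p_z\ge0$. If $p_z>\lambda+1$, the left side of (1) would be at most $\mu+\kappa^{-5}e^{-1/\kappa}<1$. Since $x_{ab}\le1$, we have $p_a+p_b\ge w_{ab}$, which gives $F\ge\nu$.

Extend the optimal prices of $G-z$ by $p_z=\lambda+\tau$. This adds at most $\lambda+2\tau+\kappa^{-4}e^{-\tau/\kappa}\le\lambda+3\tau$ to the objective. Without edges, the minimizer is $p=0$. □

Now obtain $G'$ by deleting a row $v$ and possibly a column $u$. Primes denote its optimal solution. On the vertices of $G'$, put $\delta_a=p'_a-p_a$ for rows and $\delta_b=p_b-p'_b$ for columns. Then
$$
y'_a=y_ae^{-\delta_a/\tau},\qquad y'_b=y_be^{\delta_b/\tau},\qquad x'_{ab}=x_{ab}e^{(\delta_b-\delta_a)/\kappa}. \tag{2}
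$$

**Proposition A.2** (Stability and Bellman inequality).

*(a) Each of $\sum_{\delta_z>0}|y'_z-y_z|$ and $\sum_{\delta_z<0}|y'_z-y_z|$ is at most $1$.*

*(b) If $x_{vu}\ge\xi$, then $F(G)\le w_{vu}+F(G-v-u)+15\lambda^{-2}$.*

*(c) If $y_v\ge\xi$, then $F(G)\le F(G-v)+15\lambda^{-2}$.*

*Proof.* For $\theta\ge0$, let $S=\{z:\delta_z>\theta\}$. Let $k$ be the number of columns in $S$ minus the number of rows in $S$. Summing only over vertices and edges of $G'$, with $a$ a row and $b$ a column, define
$$
A=\sum_{b\in S}y_b+\sum_{a\notin S,\,b\in S}x_{ab},\qquad B=\sum_{a\in S}y_a+\sum_{a\in S,\,b\notin S}x_{ab}.
$$
Define $A',B'$ in the same way from $x',y'$. Sum (1) over the columns of $S$ and subtract its sum over the rows of $S$. Doing this in $G'$ and in $G$ gives
$$
k=A'-B'=A-B+\sum_{b\in S}x_{vb}-\sum_{a\in S}x_{au}. \tag{3}
$$
The last sum is absent if no column is deleted. By (2), each term of $A$ increases and each term of $B$ decreases when we pass to $G'$. By (3),
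$$
(A'-A)+(B-B')\le1. \tag{4}
$$
Taking $\theta=0$ proves half of (a). Exchanging rows and columns proves the other half.

For (b) and (c), first keep the prices fixed. Since $\kappa\le\tau$, (1) shows that $F(G)-D_{G'}(p)$ is at most
$$
p_v+p_u+2\tau\le w_{vu}+\kappa\lambda^2+2\tau\quad\text{in (b)},\qquad p_v+\tau\le\lambda^{-2}+\tau\quad\text{in (c)}.
$$
It therefore suffices to show $D_{G'}(p)-D_{G'}(p')\le13\lambda^{-2}$.

Let $p^\theta$ be $p$ plus the vector $p'-p$ clipped to $[-\theta,\theta]$. Thus $p^0=p$ and $p^{\lambda+1}=p'$. Differentiating along this path gives
$$
D_{G'}(p)-D_{G'}(p')=\int_0^{\lambda+1}(g_++g_-)\,d\theta,\qquad g_+=k-A^\theta+B^\theta.
$$
Here $A^\theta,B^\theta$ are evaluated at $p^\theta$, and $g_-$ is the same expression with rows and columns exchanged. We have $A\le A^\theta\le A'$ and $B\ge B^\theta\ge B'$ term by term. Hence (3) gives $g_+\le1$ for all $\theta$.

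Put $M=2\lambda^2$. Call $\theta$ *separated* if $\theta\ge\tau M$ and $|\theta-\delta_z|>\kappa M$ for all $z$. A vertex with $\delta_z\ge\tau$ has $|y'_z-y_z|\ge\mu$, so by (a) there are at most $1/\mu$ such vertices. No other $\delta_z$ is within $\kappa M$ of a level $\theta\ge\tau M$. The unseparated levels thus have measure at most
$$\tau M+2\kappa M/\mu\le6\lambda^{-2}.$$

At a separated level, $A^\theta\ge e^MA$ and $B\ge e^MB^\theta$. With (4), this gives
$$A,\ B^\theta\le(e^M-1)^{-1}<\xi.$$
In both (b) and (c) we have $\sum_{b\in S}x_{vb}\le1-\xi$, so (3) gives $k<1$. **Since $k$ is an integer, $k\le0$.** Therefore $g_+\le B^\theta<\xi$.

The same argument bounds $g_-$. Indeed, the mass at $u$ from rows other than $v$ is at most $1-\xi$ in (b), and this term is absent in (c). The integral is thus at most $12\lambda^{-2}+2(\lambda+1)\xi\le13\lambda^{-2}$. □

**Proposition A.3** (Local computation). *For any prices, let $\sigma_z=\sum_{ab\ni z}x_{ab}$. Consider the simultaneous update*
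$$
p_z\leftarrow\mathrm{clip}_{[0,\lambda+1]}\Big(p_z+\kappa\Big[\frac{\sigma_z}{1+\sigma_z}-\frac{1-y_z}{2-y_z}\Big]\Big). \tag{5}
$$
*It is a contraction of $[0,\lambda+1]^{V(G)}$ in the maximum norm. After $T=\lceil\kappa^{-2}\rceil$ rounds from zero, every price is within $\kappa^2$ of its optimum.*

*Proof.* By (1), the optimum is a fixed point. Before clipping, the derivative of the new $p_z$ with respect to $p_z$ is
$$1-\frac{\sigma_z}{(1+\sigma_z)^2}-\frac{\kappa y_z}{\tau(2-y_z)^2}\ge0.$$
The other partial derivatives have absolute sum $\sigma_z/(1+\sigma_z)^2$. The Lipschitz constant is therefore at most $1-\kappa\mu$. The final error is at most $(\lambda+1)e^{-\mu/\kappa}\le\kappa^2$. □

*Proof of Theorem 2.* Sum Prop. A.2(b,c) over the rows. By Prop. A.1, the initial value of $F$ is at least $\nu(G)$, and the final value is $\tau$ times the number of unused columns. This gives the bound. By (1), some option of the presented row has mass at least $1/(1+e^\lambda)\ge2\xi$. Prop. A.3 determines all masses within a factor $e^{2\kappa}$, so the option with the largest computed mass is valid. □

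## B Properties of Random Instances

Properties (R3)–(R5) hold for all sets simultaneously. We may therefore apply them to sets chosen by the solver.

**Proposition B.1.** *For fixed large $m$, the following hold w.h.p.*

- **(R1)** *$\max d\le7\log n$, $\ \mathrm{AP}\ge n/2$, and $\sum_{a,b}(d(a,b)-\log n)^2\le n^2\sqrt{\log n}$.*
- **(R2)** *At most $\gamma n$ cities are not tame, and at most $2n/\lambda^2$ are not regular.*
- **(R3)** *Any two sets $P,Q$ of at least $j\ge1$ cities each contain $a\in P$, $b\in Q$ with $d(a,b)\le72\log^2(en/j)$.*
- **(R4)** *If $|Z|\ge n/m$, then at most $n/m$ cities outside $Z$ have fewer than $m$ arcs of weight at most $r$ into $Z$.*
- **(R5)** *Let $\gamma n\le|H|\le30\gamma n$ and $H^+=\{u:\min_{a\in H}d(u,a)\le R+1\}$. At most $8|H|$ arcs of weight at most $r$ lead from $H$ to $H^+$.*

*Proof.* **(R1).** We follow the exploration argument of Janson (1999). First use exponential weights $X'$ of mean $n$. The gaps between successive discoveries from $a$ are independent exponentials with means $t_j=1/j+1/(n-j)$. A given $b\ne a$ is discovered at an independent uniform index $J\in\{1,\dots,n-1\}$.

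Given $J$, its distance has mean $\log n+\log(J/(n-J))+O(1)$ and variance $O(1)$. Hence
$$
\mathbb E(d(a,b)-\log n)^2=O(1),\qquad \mathbb Ee^{d(a,b)/2}\le\prod_j(1-t_j/2)^{-1}=O(n).
$$
Markov's inequality and a union bound give the claims about distances. They also show that a city other than $o$ is typical with probability $1-o(1)$.

Now couple the weights by $X=n(1-e^{-X'/n})$. On the event that the diameter is at most $7\log n$, all distances decrease by $O(\log^2n/n)$, so these conclusions transfer. Finally, $\mathrm{AP}\ge\sum_a\min_bX_{ab}$, a sum of independent variables with mean $1$ and bounded variance.

**(R2).** Below $n/2$, the variable $\min(X_{ab},X_{ba})$ has hazard rate at most $4/n$. For $j\le n/2$, the size of $\mathcal B(a,j)$ is therefore dominated by a rate-4 Yule process at time $j$, which is geometric with mean $e^{4j}$. A city fails to be tame with probability at most
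$$\sum_{j\ge1}\exp(1-\kappa^{-4}e^j)\le\exp(-\kappa^{-4}).$$

Sum $|\mathcal B(b,\rho)|$ over the cities $b$ that are not both tame and typical, and apply Cauchy–Schwarz. The expected fraction of cities failing condition 1 is then at most $(2e^{8\rho}e^{-\kappa^{-4}})^{1/2}+o(1)$.

Condition 2 fails with probability $o(1)$. The ball has bounded expected size. For each fixed $j$, the expected number of connected subgraphs on at most $j$ cities that contain $a$, contain a cycle, and use only weights at most $\rho$ is $O(1/n)$.

Condition 3 fails with probability at most $e^{4-\lambda}+\lambda^{-2}$. In total, the expected irregular fraction is below $1.5\lambda^{-2}$.

For concentration, consider the number of cities whose ball of fixed radius $j$, with its arcs of weight at most $j$, has a given property. Resampling one arc matters only if its old or new weight is at most $j$, which has probability $O(1/n)$. The count then changes by at most the total size of the radius-$j$ balls of its two endpoints, computed without that arc. The Efron–Stein inequality gives variance $O(n)$.

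This covers condition 3 and the tameness conditions up to any fixed radius $J$. The expected fraction of cities within distance $\rho$ of a violation at a larger radius tends to zero as $J\to\infty$, uniformly in $n$. Markov's inequality handles these cities and the $o(1)$ terms.

**(R3).** For $j<\sqrt n$, use (R1). Otherwise, we claim that every set of size $i\in[\sqrt n,n/2]$ reaches more than $i/2$ new cities by arcs of weight at most $12\log(en/i)$.

There are at most $(en/i)^{2i}$ choices for the set and for $\lfloor i/2\rfloor$ further cities. At least $n/4$ cities remain, and the probability of having no such arc to them is at most $(en/i)^{-3i}$. A union bound proves the claim, and likewise its version with reversed arcs.

Grow $P$ forwards and $Q$ backwards. Each exceeds size $n/2$ within $3\log(en/j)$ rounds, and then the two sets meet.

**(R4).** Take disjoint sets $P,Z$ of size at least $n/m$. The number of arcs of weight at most $r$ from $P$ to $Z$ is binomial with mean at least $m^2|P|$. It is below $m|P|$ with probability at most $e^{-mn/8}$. There are at most $4^n$ such pairs.

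**(R5).** Split the cities $a\in H$ according to whether $|\mathcal B(a,R+1)|\le\gamma^{-1/2}$. This gives
$$
|H^+|\le\gamma^{-1/2}|H|+\#\{u:|\mathcal B(u,2R+2)|>\gamma^{-1/2}\}.
$$
By the volume bound and the concentration above, the last term is w.h.p. at most $2e^{8R+8}\gamma^{1/2}n$. Thus w.h.p. $|H^+|\le\gamma^{1/3}n$ for every $H$ in question.

For fixed $H$, the set $H^+$ depends only on arcs whose tails lie outside $H$. Condition on those arcs and suppose $|H^+|\le\gamma^{1/3}n$. The count in (R5) is then binomial with mean at most $r\gamma^{1/3}|H|\le\gamma^{1/4}|H|$. It exceeds $8|H|$ with probability at most $\gamma^{2|H|}$. There are at most $(e/\gamma)^i$ sets of size $i\ge\gamma n$, so a union bound finishes the proof. □

## C The Cost of Admissible Tours

This appendix is deterministic. Assume (R1)–(R5), with $n$ large in terms of $m$.

**Proposition C.1** (Little slack). *In every $G_t$, the total slack of the rows is at most $5\gamma n$.*

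*Proof.* By (1), the total column slack is the total row slack minus one. If the claim fails, at least $4\gamma n-1$ vertices on each side have slack at least $\gamma$. By (R2), we can choose among them $\lceil\gamma n\rceil$ tame rows and $\lceil\gamma n\rceil$ tame columns, all distinct as cities.

By (R3), one such pair has $d(a,b)\le72(m^5+1)^2\le\lambda/2$. However, $p_a+p_b\le2\tau m^5<\lambda/2$. Thus $x_{ab}>1$, contradicting (1). □

**Proposition C.2** (No new dead ends ahead). *Suppose $u=v_{t+1}$ is regular. Let $a^*$ be a row of $G_{t+1}$ with $d(u,a^*)\le R$. Then step $t$ increases the slack of $a^*$ by less than $\tau$.*

*Proof.* Use the notation of (2), with $G=G_t$, $G'=G_{t+1}$ and $v=v_t$. Suppose $y'_{a^*}-y_{a^*}\ge\tau$. Slack is a $1/\tau$-Lipschitz function of a nonnegative price, so $\delta_{a^*}\le-\tau^2$.

Every vertex of $S=\{z:\delta_z\le\delta_{a^*}\}$ then has $|y'_z-y_z|\ge\mu\tau$. By Prop. A.2(a),
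$$|S|\le L:=1/(\mu\tau).$$

Orient each edge of $G'$ towards the larger value of $\delta$, and give it flow $|x'_{ab}-x_{ab}|$. Edges with equal values carry no flow. Subtracting the two versions of (1) gives, for $z\in S$,
$$
\text{inflow}(z)-\text{outflow}(z)=|y'_z-y_z|+\begin{cases}-x_{zu}&z\text{ a row},\\ \phantom{-}x_{vz}&z\text{ a column}.\end{cases}
$$

Put $\zeta=\tau/(2L^2)$. Let $Q\subseteq S$ be the set of vertices that reach $a^*$ along oriented edges of flow at least $\zeta$. All flow entering $Q$ comes from $S$, so it totals at most $L^2\zeta=\tau/2$. Summing the last display over $Q$ shows that $Q$ contains a row $a_0$ adjacent to column $u$.

There is therefore a path $a_0,b_1,a_1,\dots,b_j,a_j=a^*$ in $S$ with $x'_{a_{i-1}b_i}\ge\zeta$. We also have $x'_{a_ib_i}\le1$. Taking logarithms gives
$$
p'_{a_i}-p'_{a_{i-1}}\ge d(a_{i-1},b_i)-d(a_i,b_i)-\kappa\log(1/\zeta). \tag{6}
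$$

Consider the shortest paths for the distances in (6), for $d(a_0,u)$, and for $d(u,a^*)$. They use weights at most $\lambda+1$ and lie in $\mathcal B(u,(L+2)(\lambda+1))\subseteq\mathcal B(u,\rho)$. By regularity, they lie in a forest. On a forest there is a height function with $h(b)-h(a)=X_{ab}$ on every arc, so each of these distances is a difference of heights.

The distance terms in (6) hence sum to
$$h(a^*)-h(a_0)=d(a_0,u)+d(u,a^*)\ge\lambda^{-2},$$
where we used $a_0\ne u$ and condition 3. It follows that
$$p'_{a^*}\ge\lambda^{-2}-L\kappa\log(1/\zeta)\ge\lambda^{-2}/2.$$
Then $y'_{a^*}\le e^{-\lambda^2/2}<\tau$, a contradiction. □

**Proposition C.3** (Tour cost). *Every admissible tour costs at most $(1+O(\log^2m/m))\,\mathrm{AP}$.*

*Proof.* By (R2), there are at most $3n/\lambda^2$ bad steps.

**Follow steps.** Let $C_f$ be their total length. By Props. A.1 and A.2,
$$
F(G_t)-F(G_{t+1})\le\begin{cases}\lambda-d(v_t,v_{t+1})+15\lambda^{-2}&\text{at a follow step},\\ \lambda+16\lambda^{-2}&\text{at an escape or fallback},\\ 3\lambda&\text{at a bad step}.\end{cases}
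$$
In the middle case, we delete the row by Prop. A.2(c) and then the column by Prop. A.1.

Take an optimal assignment. Remove its arc into $o$, its arcs at cities that are not tame, and its arcs of negative reward. What remains is a matching of $G_0$, so
$$F(G_0)\ge\lambda(n-1)-\mathrm{AP}-2\lambda\gamma n.$$
Since $F(G_{n-1})=\tau$, summing over the steps gives
$$
C_f\le\mathrm{AP}+7n/\lambda. \tag{7}
$$

**Escapes.** Let $t$ be an escape, and let $t'$ be the first later step that is not a follow step. It exists because the last step is bad. We claim that at least one of the following holds:

- step $t'$ is bad;
- the steps strictly between $t$ and $t'$ have total length above $R$;
- $t'-t>1/(4\tau)$.

Otherwise, the cities $v_{t+1},\dots,v_{t'}$ are regular, and each has distance at most $R$ to $a=v_{t'}$. Row $a$ has slack below $1/2$ in $G_t$, because $v_{t+1}$ is clear. By Prop. C.2, its slack in $G_{t'}$ is below $3/4$. But $t'$ is an escape or a fallback, which requires slack at least $3/4$. This proves the claim.

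The intervals $(t,t']$ are disjoint, so there are at most $3n/\lambda^2+C_f/R+4\tau n$ escapes. Each costs at most $r+1$. By (7) and $n\le2\,\mathrm{AP}$, their total cost is $O(\mathrm{AP}/m)$.

**The number of fallbacks.** Let $Z$ be the last $\lceil n/m\rceil$ cities of the tour. By (R4), all but $O(n/m)$ steps start outside $Z$ at a city with $m$ arcs of weight at most $r$ into $Z$. For such steps, $Z\subseteq U_t$.

Split time into at most $2/\gamma$ windows of at most $\lceil\gamma n\rceil$ steps. For one window, let $H$ contain its current cities and every row whose slack exceeds $1/4$ at some step of the window.

The row slacks initially total at most $5\gamma n$, by Prop. C.1. Their increases total at most one per step, by Prop. A.2(a). Hence
$$|H|\le\lceil\gamma n\rceil+4(5\gamma n+\lceil\gamma n\rceil)\le30\gamma n.$$
Enlarge $H$ if necessary so that $|H|\ge\gamma n$.

At a fallback, none of the $m$ arcs above ends at a very clear column, so all of them end in $H^+$. By (R5), the window contains at most $240\gamma n/m$ such fallbacks. There are thus $O(n/m)$ fallbacks in total.

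**Fallbacks and bad steps.** For $i\ge2$, take the $i$ steps with the largest values of $\ell_t$. Apply (R3) to the current cities of the earliest $\lfloor i/2\rfloor$ and of the latest $\lfloor i/2\rfloor$ of these steps. The later cities are unvisited at the earlier steps. The $i$-th largest $\ell_t$ is therefore at most $72\log^2(en/\lfloor i/2\rfloor)$.

It follows that $\ell_t$ sums to $O(n\log^2m/m)$ over all fallbacks and bad steps. Admissibility allows at most $30\lambda$ more per bad step, which totals $O(n/\lambda)$. The exceptions are the first step, the last $\sqrt n$ steps and the return to $o$. By (R1), they cost $O(\sqrt n\log n)$.

Adding these contributions and using $n\le2\,\mathrm{AP}$ completes the proof. □

## D Detailed Network Construction

We treat embedding coordinates as registers. Three of them hold the token type and are never modified. Their sum supplies the constant $1$. The warm-up edge values are set to zero. Since attention averages its values, all registers are bounded independently of $n$.

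**Proposition D.1** (Pointwise arithmetic). *RMSNorm can be bypassed with arbitrarily small error, while keeping zero outputs exactly zero. A finite stack of layers can overwrite a register with any continuous function of boundedly many bounded registers, to any prescribed accuracy.*

*Proof.* These are standard devices. Let the branch write a large constant $\Gamma$ to a register that is never read, and set $\alpha=\Gamma/\sqrt{128}$. Its other outputs are then multiplied by a factor that tends uniformly to $1$ as $\Gamma\to\infty$. Setting $\alpha=0$ skips a branch.

Every continuous function on a compact box is a uniform limit of finite linear combinations of ReLU units (Leshno et al., 1993). Add these units to a scratch register, one per layer. The identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ lets us clear and copy registers. □

For a register $\varphi$, define
$$
(K\varphi)_a=\sum_{b\in I\setminus\{o\}}e^{-d(a,b)/\kappa}\varphi_b,
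$$
and define $K^\top$ using $d(b,a)$. For tame $a$ and integers $1\le j\le\lambda+1$, summing over unit shells gives
$$
\sum_{b:\,d(a,b)>j}e^{-d(a,b)/\kappa}\le\sum_{i>j}\kappa^{-4}e^{5i-(i-1)/\kappa}\le e^{-(j-1/2)/\kappa}. \tag{8}
$$
The same bound holds with reversed distances. Put $\omega=(\log N)/s$.

**Proposition D.2** (Attention at unit scale). *Assume (R1) and $v\ne o$.*

*(a) One attention layer, with pointwise arithmetic, computes $K\varphi$ and $K^\top\varphi'$ for bounded registers $\varphi,\varphi'$, to any prescribed accuracy plus $o(1)$. This holds uniformly over states with $N\ge n/\lambda^2$ and over tame typical tokens.*

*(b) Let $A_{uv}$ be the weight of key $v$ for query $u\in U$ in the head for $K^\top$. In every state, $A_{uv}\le e^{-\omega d(v,u)/\kappa}$. For the states and tokens in (a), $A_{uv}\ge\kappa^5e^{-d(v,u)/\kappa}-o(1)$.*

*Proof.* Let $g(z)=-\mathrm{SiLU}(-z)=z/(1+e^z)$. This function has a global maximum at some $z_*>0$. It satisfies $g(z)\le z/2$ for $z\le0$, and $g(z)=z/2+O(z^2)$ near zero.

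Using a constant query and the destination flag as key, set
$$
\bar S^{(1)}_{ab}=-g(z_*)\mathbf 1_{b=o},\qquad \bar S^{(3)}_{ab}=-c_{ab}+(1+z_*)\mathbf 1_{b=o}.
$$
One mixer unit adds $g(\bar S^{(3)}_{ab})$ to head 1, so that
$$
\tilde S^{(1)}_{ab}=g(-c_{ab})\quad(b\ne o),\qquad \tilde S^{(1)}_{ao}=g(z_*+1-c_{ao})-g(z_*).
$$
Take $\alpha_2=2/\kappa$ and any $\alpha_1$. Let $k_{ab}$ be the exponential of the resulting logit.

For $b\ne o$, the query-axis maximum is zero and is attained at $a=b$. Hence, in every state,
$$
k_{bb}=1,\qquad k_{ab}\le e^{-\omega d(a,b)/\kappa}\qquad(b\ne o). \tag{9}
$$

Now suppose $N\ge n/\lambda^2$. By (R1), $|s-\log n|\le\lambda^2(\log n)^{1/4}$, so $\omega=1+o(1)$. This is where the two scalings cancel. At bounded distances, we get $k_{ab}=e^{-d(a,b)/\kappa}+o(1)$. For tame $a$, (9) makes the tails uniformly summable, and therefore
$$\sum_{b\ne o}\big|k_{ab}-e^{-d(a,b)/\kappa}\big|=o(1).$$

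For typical $a$, we have $c_{ao}-1=O((\log n)^{-2/3})$. Since $g'(z_*)=0$, this gives $\tilde S^{(1)}_{ao}=O((\log n)^{-4/3})$. The query-axis maximum for key $o$ lies between this value and zero. Thus $k_{ao}=1+o(1)$. The softmax denominator $Z_a$ is at most $\kappa^{-5}$, by tameness and (8).

With values $\varphi_b\mathbf 1_{b\ne o}$ and $\mathbf 1_{b=o}$, the head returns
$$\frac{(K\varphi)_a+o(1)}{Z_a}\qquad\text{and}\qquad\frac{1+o(1)}{Z_a}.$$
Divide the first output by the maximum of the second and $\kappa^5/2$. This is a continuous operation.

Heads 2 and 4 and a second mixer unit do the same with $c_{ba}$ in place of $c_{ab}$. Part (b) follows from the corresponding versions of (9) and of the bound on $Z_a$. □

**Proposition D.3** (Admissible decoding). *For every large $m$, there is a network whose greedy tour is admissible whenever (R1) holds and $n$ is large enough.*

*Proof.* The program below has finitely many instructions. We choose their accuracies small enough, in terms of $m$ alone, for the stated margins to hold.

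**Prices.** Each token stores a row price $\hat p$ and a column price $\hat q$, both initially zero. They are clipped to $[0,\lambda+1]$ whenever they are read. Run (5) for $T$ rounds. For rows, use
$$
\hat\sigma_a=e^{(\lambda-\hat p_a)/\kappa}\big((K\varphi)_a-\varphi_a\big)_+,\qquad\varphi_b=e^{-\hat q_b/\kappa}\mathbf 1_{b\in U}.
$$
For columns, use the analogous expression with $\hat q$, $K^\top$ and $\varphi'_a=e^{-\hat p_a/\kappa}$. Subtracting the token's own value excludes self-assignment.

Consider a good step from $v$. Every city in $\mathcal B(v,\rho)$ is tame and typical, so Prop. D.2 applies there. At tokens of $\mathcal B(v,\rho-\lambda-1)$, the terms of $\hat\sigma$ with distance at most $\lambda+1$ are exactly the edges of $G_t$. By (8), the other terms total at most $e^{-1/(2\kappa)}$, whatever prices the distant tokens hold.

We can thus keep the new error in each round below $\kappa^5$. Update (5) is local and nonexpansive. By induction, the error after $i$ rounds is at most $i\kappa^5$ on $\mathcal B(v,\rho-i(\lambda+1))$. By Prop. A.3, the final prices on $\mathcal B(v,3\lambda)$ are within $2\kappa^2$ of the optimal prices of $G_t$.

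**Scores.** Let $\psi(z)=\min(1,\max(0,z-2))$, and let $\mathbf 1_v$ be the flag of the current city. Attention with value $\mathbf 1_v$ returns $A_{uv}$. With $\chi_a=\psi(7e^{-\hat p_a/\tau})$, compute
$$
\begin{aligned}
f_0(u)&=\psi\big(e^{(\lambda+2)/\kappa}A_{uv}\big),\\
f_1(u)&=\psi\big(\xi^{-1}e^{(\lambda-\hat q_u)/\kappa}\,(K^\top(\mathbf 1_ve^{-\hat p/\kappa}))_u\big),\\
f_2(u)&=\psi\big(4e^{r/\kappa}(K^\top\mathbf 1_v)_u\big)\,\Big(1-\psi\big(4e^{R/\kappa}(K\chi)_u\big)\Big).
\end{aligned}
$$
These functions are evaluated on the computed registers. Compute a value $b_u$ within $1/2$ of $f_0(10f_1+4f_2)$. Write $\beta_u=\mathrm{ReLU}(b_u-1)$ to a fresh register, and output the score
$$\beta_u-c_{vu}.$$
RMSNorm multiplies $\beta_u$ by a positive factor arbitrarily close to one, which affects none of the comparisons below.

**The length requirement.** Let $t\ge1$ and $|U_t|\ge\sqrt n$. If the selected city $u$ has $\beta_u=0$, then it is a nearest city, because every $\beta$ is nonnegative. Otherwise $f_0(u)>0$, and Prop. D.2(b) gives
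$$\omega\,d(v,u)\le\lambda+2. \tag{10}$$
By (R1), $\omega\ge1/14$. Hence $d(v,u)\le30\lambda$.

**Good steps.** Here $\omega=1+o(1)$, so by (10) every $u$ with $\beta_u>0$ has $d(v,u)\le\lambda+3$. For candidates within this distance, $c_{vu}=o(1)$, and all rows within distance $R+1$ from $u$ lie in $\mathcal B(v,3\lambda)$. On those rows, $\chi_a=0$ if $y_a\le1/4$, and $\chi_a=1$ if $y_a\ge1/2$. The price bounds, Prop. D.2 and (8) therefore give:

- If $d(v,u)\le\lambda+1$, then $f_0(u)=1$.
- If $x_{vu}\ge4\xi$, then $f_1(u)=1$. If $f_1(u)>0$, then $vu$ is an edge with $x_{vu}\ge\xi$.
- If $u$ is very clear and $d(v,u)\le r$, then $f_2(u)=1$. If $f_2(u)>0$, then $u$ is clear and $d(v,u)\le r+1$.

Suppose some column has $x_{vu}\ge4\xi$. Its score exceeds $8$, whereas a candidate with $f_0f_1=0$ scores below $4$. The selected move is therefore a follow step.

Otherwise, regularity gives $y_v\ge1-4\xi e^{5\lambda}\ge3/4$. If the selected city has $\beta_u>0$, then $f_1(u)>0$ or $f_2(u)>0$, so the move is a follow step or an escape. If it has $\beta_u=0$, then it is a nearest city and no score is positive. A very clear column within distance $r$ would score above $2$, so there is none, and the move is a fallback. □
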